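# The Optimal Basis of a Linearized Complex Chebyshev Problem With Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unconstrained system of $m$ complex linear equations can be solved approximately in the $L_\infty$ norm by replacing each modulus with the largest of $p$ projections. The resulting linear program becomes ill-conditioned for large $p$ if its optimal basis contains a pair of projections of one equation. We determine the distribution of the optimal basis for independent standard complex Gaussian data. For $d$ real unknowns it is exactly the distribution obtained by sorting $2m$ explicit random numbers and keeping the largest $d+1$. For $n$ complex unknowns the same rule, with $d=2n$, is correct in total variation as $n\to\infty$, uniformly in $p\ge4$ and $m\ge(1+\delta)n$ for any fixed $\delta>0$. Normal and Poisson limits for the number of pairs follow. For fixed $p$ and $m=n^\beta$, pairs disappear as $\beta$ passes $\csc^2(\pi/p)$. For the problem with true moduli and $m=e^{cn}$, the number of extremal equations falls short of $2n+1$ by an asymptotically Poisson variable of mean $1/c$.

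## I. Introduction

Complex Chebyshev problems are often solved by linear programming. This paper asks which inequalities form the optimal basis of the linear program when the data are random.

Let $A\in\mathbb C^{n\times m}$ have columns $A_j$, let $f\in\mathbb C^m$, and let $z$ be a row vector of unknowns.

**Problem.**
$$\min\varepsilon\quad\text{subject to}\quad |zA_j-f_j|\le\varepsilon,\qquad j=1,\dots,m.\tag{1}$$

For an integer $p\ge4$ put $\theta_k=2\pi(k-1)/p$ and $|u|_\Theta=\max_k\operatorname{Re}(ue^{-i\theta_k})$.

**Linearized Problem.**
$$\min\varepsilon\quad\text{subject to}\quad \operatorname{Re}\big((zA_j-f_j)e^{-i\theta_k}\big)\le\varepsilon,\qquad j\le m,\ k\le p.\tag{2}$$

Each inequality in (2), and its dual variable, carries a *label* $(j,k)$. Streit [1, Theorems 4 and 5] showed that, when $\varepsilon>0$, an optimal basis contains at most two labels with the same $j$, and that two such labels have adjacent angles. Call equation $j$ *single* or *paired* if it contributes one or two labels, and let $s$ be the number of paired equations.

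The two columns of a pair become parallel as $p$ grows. Streit identified this as the source of ill-conditioning in the linearization, and remarked that problems free of pairs "seem to be uncommon." How many pairs should be expected, and how many equations does it take to remove them?

Throughout, the entries of $A$ and $f$ are independent *standard* complex normal variables, with density $\pi^{-1}e^{-|u|^2}$. There are no side constraints. Two cases are considered, with $d$ the real dimension of the unknown.

- **Complex case:** $z\in\mathbb C^n$, $m>n$, and $d=2n$.
- **Real case**, proposed in [1, section VI]: $A\in\mathbb C^{d\times m}$, $z\in\mathbb R^d$, and $1\le d<2m$.

In both cases the solution and the optimal basis are almost surely unique, and the basis has $d+1$ labels (Lemma 1).

The answer is given by a rule that involves no optimization.

**Sorting Rule.** Draw independent standard $\zeta_1,\dots,\zeta_m$. Write $\zeta_j=e^{i\theta_k}(X_j+iv_j)$, where $\theta_k$ is the angle nearest to $\arg\zeta_j$. Give the label $(j,k)$ the score $X_j$. Give the label with the second nearest angle the score
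$$Y_j=|v_j|\cot(\pi/p)\le X_j .$$
Let $F^*$ consist of the $d+1$ labels with the highest scores, and let $\lambda^*$ be the lowest of their scores.

**Theorem 1.** *In the real case, for all $d$, $m$ and $p$, the optimal basis of (2) and the number $\varepsilon/\sqrt{1+|z|^2}$ at the optimum have exactly the joint distribution of $(F^*,\lambda^*)$.*

**Theorem 2.** *Fix $\delta>0$. In the complex case, the total variation distance between these two joint distributions tends to $0$ as $n\to\infty$, uniformly in $p\ge4$ and $m\ge(1+\delta)n$.*

Section IV draws the consequences for the complex case. If $m/n$ tends to a limit in $(1,\infty)$, a positive fraction of the basis is paired and $s$ is asymptotically normal. For fixed $p$, pairs disappear at $m=n^{\csc^2(\pi/p)+o(1)}$. For all large $p$ the number of pairs is $2n+1$ minus the number of extremal equations of (1). This number is unlikely to be zero unless $m$ is exponential in $n$.

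The linearization comes from [2] and [3]. The absence of pairs for large $p$ also matters for Tang's exchange algorithm [4], whose quadratic convergence proof assumes the full number of extremal points.

The closest exact results known to us are these.

- Amelunxen and Bürgisser [5] express the law of the solution of a Gaussian conic program by curvature measures. Their data are rotation invariant in the whole space of the cone. That fails here because $\varepsilon$ has fixed coefficients, and the complex case has still less symmetry.
- Campi and Garatti [6] find the exact violation probability of a random convex program with a constant number of support constraints. This gives the law of $\varepsilon/\sqrt{1+|z|^2}$ in the real case with $p=4$. For larger $p$ the number of supporting equations is random, and it is the quantity we seek.

Replacing a large Gaussian program by the projection of one Gaussian vector is the idea behind state evolution [7] and the Gaussian min-max theorem [8], [9]. Those methods give first-order limits for proportional $m$ and $n$, and can be expected to yield the limit of $s/n$. Theorem 1 makes the replacement exact at every size. Theorem 2 makes it accurate enough to count individual pairs, with no upper limit on $m$. Our starting point is a density computation of Kac–Rice type [10].

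## II. The optimal basis for real unknowns

Give $\mathbb C^m$ the real inner product $\langle x,y\rangle=\operatorname{Re}\sum x_j\bar y_j$, and put $\varphi(x)=\pi^{-m}e^{-|x|^2}$. Let $L=\{zA\}$, and let $K=\{r:|r_j|_\Theta\le1\text{ for all }j\}$, a product of polygons.

We identify a face $F$ of $K$ with the labels of the facets containing it. Their number is the codimension of $F$. The normals of these facets generate a cone $N_F$ and span a space $V=V_F$. Define $h$ by letting $h_j$ be $0$, the midpoint of an edge, or a vertex, according as the $j$th factor of $F$ is the polygon, that edge, or that vertex. Then $h$ is in the relative interiors of both $F$ and $N_F$, and $F$ spans $W=V^\perp\oplus\mathbb Rh$. Put $\hat h=h/|h|$.

The first two lemmas apply to both cases.

**Lemma 1.** *Almost surely (2) has a unique solution and a unique optimal basis. The basis is the only face $F$ with $d+1$ labels such that $zA-f\in\operatorname{cone}F$ for some $z$, and some nonzero $y\in N_F$ is orthogonal to $L$.*

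**Proof.** If a face $F'$ has at most $d$ labels, then $L$ projects onto $V_{F'}$ for some $A$, and hence for almost all $A$. (In the complex case, let one unknown serve each pair and each two single equations.) If $F'$ has at least $d+2$ labels, then $L+\operatorname{span}F'$ is a proper subspace, which almost surely misses $f$. Also $f\notin L$, so $\varepsilon>0$.

An optimal residual therefore makes at most $d+1$ inequalities tight. Duality gives a nonzero nonnegative combination $y\perp L$ of their normals. By the first observation it uses $d+1$ normals, with positive coefficients. These inequalities are tight at every optimum, and they determine $z$. Conversely, the two stated conditions are sufficient for optimality. ∎

Fix a face $F$ with $d+1$ labels. Let $\Delta$ be the $d$-dimensional Jacobian of the map taking $z$ to the projection of $zA$ on $V$. Let $y\in V$ be the unit normal to the range of this map, with $c=\langle y,\hat h\rangle>0$. Write $f=zA-r$ with $r\in W$.

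**Lemma 2.** *The triple $(z,r,y)$ is almost surely well defined. Its density is*
$$\pi^{-d/2}\,c\;E_y\big[\Delta^2\varphi(zA-r)\big],\tag{3}$$
*where $E_y$ conditions $A$ on $L\perp y$, and $y$ is measured by surface area.*

**Proof.** Let $e$ be a unit vector of $V$. In the complex case take the normal of a single equation, which exists because $d+1$ is odd. The functional $z\mapsto\langle zA,e\rangle$ is a Gaussian vector in $\mathbb R^d$, independent of the functionals given by $V\cap e^\perp$.

Write the normal as $e+e'$ with $e'\in V\cap e^\perp$, and change variables from this Gaussian vector to $e'$. The Jacobian is $\Delta/|e+e'|$. The functional $\langle zA,e+e'\rangle$ has density $(\pi|e+e'|^2)^{-d/2}$ at zero, and $dy=|e+e'|^{-d-1}de'$. So $(A,y)$ has law $\pi^{-d/2}E_y[\Delta\,\cdot\,]\,dy$. In particular $c\ne0$ almost surely. Finally, $(z,r)\mapsto zA-r$ has Jacobian $c\Delta$. ∎

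By Lemma 1, $F$ is optimal exactly when $r\in\operatorname{cone}F$ and $y\in N_F$. On this event put
$$t=|z|^2,\quad \rho=\sqrt{1+t},\quad u=r/\rho,\quad \lambda=\varepsilon/\rho,\quad \tau=\langle u,\hat h\rangle=\lambda|h|,\quad b=\langle u,y\rangle=c\tau .$$

We shall need the nearest point of the polygon $|\cdot|_\Theta\le\lambda$ to a number $\zeta=X+iv$ whose nearest angle is $0$. There are three regions:

- the *polygon* $X<\lambda$, where the nearest point is $\zeta$;
- the *strip* $Y<\lambda<X$, where it is $\lambda+iv$;
- the *sector* $\lambda<Y$, where it is a vertex.

Thus the nearest point of $\lambda K$ to $(\zeta_1,\dots,\zeta_m)$ lies on the facets whose scores are at least $\lambda$. The difference of the two points is a nonnegative combination of the normals of these facets. A coefficient vanishes exactly when its score equals $\lambda$.

**Proof of Theorem 1.** Put $a=d/2$. Under $E_y$ the rows of $A$ are independent and standard on the real hyperplane $y^\perp$. By rotation invariance take $z=(\sqrt t,0,\dots,0)$. Completing the square in the first row gives
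$$E_y\,\varphi(zA-r)=\pi^{-m}\rho^{1-2m}e^{-|u|^2-tb^2}.$$
Under the law weighted by $\varphi(zA-r)$, that row is $(x^\circ+\sqrt t\,(u-by))/\rho$, with $x^\circ$ standard on $y^\perp$. Its projection on $V$ has mean square $B_0/\rho^2$, where
$$B_0=a+t(\tau^2-b^2).$$
Gram–Schmidt applied to the other rows gives $(d-1)!\,2^{1-d}B_0/\rho^2$ for the weighted mean of $\Delta^2$.

We have $dr=\rho^{2m-d}du$, and $dz$ becomes $\pi^at^{a-1}dt/\Gamma(a)$. By (3) and the duplication formula, $(t,u,y)$ has density
$$k_d\,\pi^{-m}c\,e^{-|u|^2}\;t^{a-1}(1+t)^{-a-1/2}e^{-tb^2}B_0,\qquad k_d=\Gamma(a+\tfrac12)/\sqrt\pi.\tag{4}$$

To integrate out $t$, let
$$J_j=\int_0^\infty t^j(1+t)^{-a-1/2}e^{-tb^2}dt,\qquad I_j=\int_0^\infty x^je^{-x^2-2bx}dx .$$
Substituting $e^{-2bx}=\pi^{-1/2}b\int_0^\infty t^{-1/2}e^{-tb^2-x^2/t}dt$ in $I_d$ gives
$$2I_d=k_d\,bJ_a .$$
Integrating the derivative of $t^a(1+t)^{1/2-a}e^{-tb^2}$ gives $aJ_{a-1}+\frac12J_a=b^2(J_a+J_{a+1})$. Since $2I_{d+1}=-\partial I_d/\partial b$, it follows that
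$$2I_{d+1}=k_d(aJ_{a-1}-b^2J_a).$$
Hence the integral of (4) over $t$ is $2\pi^{-m}e^{-|u|^2}(\tau I_d+cI_{d+1})$.

This is the density of $(u,w/|w|)$ when $(u,w)$ has the density
$$2\langle u+w,\hat h\rangle\,\varphi(u+w)\qquad\text{on }\operatorname{cone}F\times N_F.\tag{5}$$
We adjoin such a $w$, parallel to $y$ and conditionally independent of $t$ given $(u,y)$.

Write $w=\sigma\hat h+w_0$ with $w_0\perp\hat h$. Since $h$ is interior to $N_F$, this cone has the form $\{\sigma\ge\sigma_0(w_0)\}$, and
$$\int_{\sigma_0}^\infty2(\tau+\sigma)e^{-(\tau+\sigma)^2}d\sigma=e^{-(\tau+\sigma_0)^2}.$$
So $(u,w_0)$ has density $\varphi(\zeta)$, where $\zeta=u+\sigma_0(w_0)\hat h+w_0$. The map $(u,w_0)\mapsto\zeta$ is a shear and preserves volume.

Now $u\in\lambda F$, and $\zeta-u$ is on the relative boundary of $N_F$. This says that $u$ is the nearest point of $\lambda K$ to $\zeta$ and that one coefficient vanishes. Up to a null set, that is the condition $F^*=F$, $\lambda^*=\lambda$. ∎

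## III. The optimal basis for complex unknowns

We compute the density of the complex case relative to the real case with $d=2n$. This ratio does not tend to $1$ in general, but its conditional mean does.

Let $S$ and $T$ be the sets of single and paired equations of $F$. Then $|T|=s$ and $|S|=\ell=2q+1$, where $q=n-s$. Only $q\ge1$ will be needed. Rotate each equation so that $h_j\ge0$. Then $V=\mathbb C^T\oplus\mathbb R^S$, and $u_j=\lambda+iv_j$ for $j\in S$.

Let $\tilde A$ be an $n\times(s+2q)$ matrix with independent standard entries. Consider the real-linear map taking $z$ to the first $s$ components of $z\tilde A$ and the real parts of the other $2q$. Let $D_{s,q}$ be the mean of its squared determinant. Let $Q(x)$ be the same mean when the first row is fixed at $x=(x_0,x_1+ix_2)$, with $x_0\in\mathbb C^s$ and $x_1,x_2\in\mathbb R^{2q}$.

**Lemma 3.** *We have $D_{s,q}=n!\,(n+1)!\,(2q)!/(q!\,(q+1)!\,4^q)$, and*
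$$\frac{n(n+1)}{D_{s,q}}Q(x)=|x_0|^4+|x_0|^2(|x_1|^2+|x_2|^2)+\frac{2(q+1)}{2q-1}|x_1\wedge x_2|^2.\tag{6}$$

**Proof.** Apply Gram–Schmidt to the columns. The complex columns contribute factors $j(j+1)$ for $j=n,\dots,q+1$. The real ones contribute $(2q)!/4^q$.

The quartic $Q$ is invariant under $U(s)\times O(2q)$ and under $x\mapsto e^{i\theta}x$. It is therefore a combination of the three terms in (6) and $(|x_1|^2+|x_2|^2)^2$. The last term is absent, because the determinant vanishes when $x_0=0$ and $x_2=0$.

Taking coordinate vectors for $x_0$, or for $x_1$ and $x_2$, shows that the first and third coefficients of $Q$ are $D_{s-1,q}$ and $D_{s,q-1}$. These agree with (6). For standard $x$, the three terms have means $s(s+1)$, $2sq$ and $q(2q-1)/2$, while $Q$ has mean $D_{s,q}$. Since $n(n+1)=s(s+1)+2sq+q(q+1)$, the middle coefficient follows. ∎

Put $\sum u_j\bar y_j=b+i\eta$ and $\gamma=|y_S|^2$. Under $E_y$ the rows of $A$ are now standard on the complex hyperplane orthogonal to $y$. As in section II,
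$$E_y\,\varphi(zA-r)=\pi^{-m}\rho^{2-2m}e^{-|u|^2-t(b^2+\eta^2)},$$
and the weighted first row is $(x^\circ+\sqrt t\,u')/\rho$, with $u'=u-(b+i\eta)y$.

Only the components in $S\cup T$ affect $\Delta$. On these, delete the coordinate along the real vector $y_S$, and stretch the complex line through $y_T$ by $\gamma^{-1/2}$. This maps the hyperplane isometrically onto $\mathbb C^s\oplus\mathbb C^{2q}$. The deletion multiplies $\Delta$ by $\gamma^{1/2}$, and the stretching multiplies it by $\gamma^{-1}$.

Let $\mu=(\mu_0,\mu_1+i\mu_2)$ be the image of $u'$. Then $\mu_1$ and $\mu_2$ are the projections of $(\lambda,\dots,\lambda)$ and $v=(v_j)_{j\in S}$ orthogonal to $y_S$, and
$$|\mu|^2=\tau^2+|v|^2-b^2-\eta^2 .$$
The weighted mean of $\Delta^2$ is $\gamma\rho^{-4}E\,Q(x^\circ+\sqrt t\mu)$, where $x^\circ$ is now standard on $\mathbb C^{s+2q}$.

Let $\Psi$ be the mean of the right side of (6) at $x=x^\circ+\sqrt t\mu$. Dividing (3) by (4), we find that the ratio of the complex to the real density of $(t,u,y)$ is
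$$R=\kappa\,\frac{\gamma\,e^{-t\eta^2}\,\Psi}{\rho\,B_0},\qquad \kappa=\frac{4^{n-q}\binom{2q}q}{(q+1)\binom{2n}n}.\tag{7}$$
As $q\to\infty$, $\kappa\sim n^{1/2}q^{-3/2}$.

The right side of (6) is at least $(|x_0|^2+|x_1|^2)(|x_0|^2+|x_2|^2)-(x_1\cdot x_2)^2$. The two factors are nonnegatively correlated, and their means are
$$B_1=n+t(|\mu|^2-|\mu_2|^2)\ge B_0-t\eta^2,\qquad B_2=n+t(|\mu|^2-|\mu_1|^2).$$
Both means are at least $n$. Also
$$E(x_1\cdot x_2)^2=\tfrac q2+\tfrac t2(|\mu_1|^2+|\mu_2|^2)+t^2(\mu_1\cdot\mu_2)^2,$$
and the first two terms sum to at most $(B_1+B_2)/2$. Therefore
$$\Psi\ge(1-1/n)B_1B_2-t^2(\mu_1\cdot\mu_2)^2.\tag{8}$$

We next locate the typical values of $(F,\lambda)$. Let
$$\pi_1(\lambda)=\Pr(Y<\lambda<X),\qquad \pi_2(\lambda)=\Pr(Y>\lambda),\qquad G=\pi_1+2\pi_2 .$$
Thus $mG(\lambda)$ is the expected number of scores above $\lambda$.

**Lemma 4.** *Let $d=2n$ and $m\ge(1+\delta)n$. There is $\lambda_0=\lambda_0(\delta)>0$ such that, with probability tending to $1$ uniformly in $m$ and $p$, the outcome $(F,\lambda)$ of the Sorting Rule satisfies*
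$$\lambda\ge\lambda_0,\qquad s=m\pi_2(\lambda)+O(n^{2/3}),\qquad \ell=m\pi_1(\lambda)+O(n^{2/3}).\tag{9}$$

**Proof.** Define $\lambda^\pm$ by $mG(\lambda^\pm)=2n+1\mp n^{2/3}$. The numbers of $X$ scores and of $Y$ scores above $\lambda^\pm$ are binomial, with variance $O(n)$. Chebyshev's inequality gives $\lambda^-\le\lambda^*\le\lambda^+$ with probability tending to $1$, and monotonicity then gives the two estimates.

Finally $Y\ge U|\zeta|/\sqrt2$, with $U$ uniform on $(0,1)$ and independent of $|\zeta|$. So $G(\lambda)\to2$ as $\lambda\to0$, uniformly in $p$. Since $G(\lambda^-)\le2/(1+\delta)+o(1)$, this bounds $\lambda^-$ below. ∎

For $(u,w)$ as in (5), put $\omega_j=\operatorname{Im}(u_j\bar w_j)$ and
$$Z=|w|^2,\quad Z_S=|w_S|^2,\quad C=\langle u,w\rangle,\quad C_S=\langle u_S,w_S\rangle,\quad H=|v|^2+|u_T|^2,\quad\Omega=\sum\omega_j^2 .$$
Then
$$\gamma=Z_S/Z,\qquad b^2=C^2/Z,\qquad \eta^2=\Big(\sum\omega_j\Big)^2\Big/Z,$$
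$$B_2=n+t\big(H+C_S^2/Z_S-b^2-\eta^2\big).\tag{10}$$

For fixed $\lambda$, a bar will denote the mean of one of these six sums in the following setting: $u$ is the nearest point of $\lambda K$ to a standard $\zeta$, $w=\zeta-u$, and $S$ and $T$ index the components lying in strips and sectors. Put $\bar q=m\pi_1/2$ and $\bar n=mG/2$.

**Lemma 5.** *For every $p$ and $\lambda>0$,*
$$\bar C+\bar Z=\bar n,\qquad \bar C_S+\bar Z_S=\bar q,\qquad \bar C-\bar C_S+\bar H=\bar q,\qquad \bar C+2\bar\Omega=\bar q.\tag{11}$$

**Proof.** In one component, use $E\langle\zeta,\Phi\rangle=\frac12E\operatorname{div}\Phi$. This holds for piecewise polynomial fields whose normal components are continuous across the boundaries of the pieces. The four fields below vanish on the polygon and have this property. Each strip is rotated so that its normal is $1$.

| $\Phi$ on a strip | $\Phi$ on a sector | divergence on strip | divergence on sector |
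|---|---|---|---|
| $w$ | $w$ | $1$ | $2$ |
| $w$ | $0$ | $1$ | $0$ |
| $iv$ | $u$ | $1$ | $0$ |
| $i\omega w$ | $i\omega w$ | $w^2$ | $-\langle u,w\rangle$ |

The first three fields give the first three identities. For the fourth, $\langle\zeta,\Phi\rangle=\omega^2$, so $2\bar\Omega=\bar Z_S-(\bar C-\bar C_S)$. Combine this with the second identity. ∎

**Proof of Theorem 2.** All probabilities refer to the real case with $d=2n$. By Theorem 1, the distance in question is the mean of $(1-E(R\mid F,\lambda))_+$. By Lemma 4 it suffices to show that
$$\liminf E(R\mid F,\lambda)\ge1\tag{12}$$
along every sequence of $m,p,F,\lambda$ satisfying (9). Constants below depend only on $\delta$. Order symbols for random quantities are meant in probability.

*Step 1. Reduction to independent components.* Given $(F,\lambda)$, formula (5) gives $\xi=u+w$ a density proportional to $\langle\xi,h\rangle\varphi(\xi)$ on a product of polygons, strips and sectors. First omit the factor $\langle\xi,h\rangle$, so that the components are independent.

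In a strip, $w_j>0$ has density proportional to $e^{-w^2-2\lambda w}$, and $v_j$ is an independent, symmetrically truncated normal variable. In a sector, $|\arg w_j|<\pi/p$, and the density is proportional to $\exp(-|w|^2-2\lambda\sec(\pi/p)\operatorname{Re}w)$. In the sector we have $\sec(\pi/p)\operatorname{Re}w\ge|w|$.

Since $\lambda\ge\lambda_0$, the variables $\lambda|w_j|$, $v_j$ and $\omega_j$ have bounded moments of each order. In a strip the mean of $\lambda w_j$ is also bounded below. Each $\omega_j$ is symmetric. The same densities give
$$\pi_2\le\frac{e^{-\lambda^2\sec^2(\pi/p)}}{2\lambda^2},\qquad \pi_1\ge\text{const}\cdot e^{-\lambda^2\sec^2(\pi/p)}.$$
So $\pi_2=O(\pi_1)$, and (9) yields $\bar n\sim n$ and $q\sim\bar q\asymp n$.

The omitted factor is a sum of at least $n$ independent terms, with means $\asymp\lambda$ and variances $O(1)$. Divided by its mean, it tends to $1$ in $L^2$. Omitting it therefore changes the law by $o(1)$ in total variation.

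*Step 2. The sums.* We have $\bar Z\asymp\bar Z_S\asymp n/\lambda^2$ and $\bar C\asymp\bar C_S\asymp n$. Chebyshev's inequality and (9) give
$$Z\sim\bar Z,\quad Z_S\sim\bar Z_S,\quad C\sim\bar C,\quad C_S\sim\bar C_S,\quad H=\bar H+o(n\lambda^2).$$
In particular $b^2\asymp n\lambda^2$. The variance of $\sum\omega_j$ is $\bar\Omega+o(n)=O(n)$.

*Step 3. The variable $t$.* By (4), given $(u,w)$, the logarithm of the density of $\log t$ has derivative
$$\frac n{1+t}-tb^2+O(1).$$
Let $t_0(1+t_0)b^2=n$, so that $t_0=O(1)$. At $t=t_0e^x$, the main part of the derivative has the sign of $-x$ and modulus at least $n|e^x-1|/(1+t_0)$. Hence $t\sim t_0$.

Put $\bar t=\bar Z/\bar C\asymp\lambda^{-2}$. By (11), $\bar t(1+\bar t)b^2\sim\bar C+\bar Z\sim n$. Therefore
$$t\sim\bar t,\qquad \rho^2\sim n/\bar C,\qquad tb^2\sim\bar C,\qquad t\eta^2\sim\Big(\sum\omega_j\Big)^2\Big/\bar C=O(1).$$

*Step 4. The ratio.* Since $n-\bar C=\bar t\,\bar C+o(n)$, equations (10) and (11) give
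$$B_2=\bar t\,\Big(\bar C+\bar H+\frac{\bar C_S^2}{\bar Z_S}\Big)+o(n)=\frac{\bar t\,\bar q^2}{\bar Z_S}+o(n).$$
The main term is $\asymp n$. Also $B_1\ge(1-o(1))B_0$.

In the product law $\mu_1$ is independent of $v$, so $(\mu_1\cdot\mu_2)^2=(\mu_1\cdot v)^2=O(|\mu_1|^2)$. Since $t|\mu_1|^2\le B_1$ and $t=O(1)$, the last term of (8) is $O(B_1)=o(B_1B_2)$. Substitution in (7) gives
$$R\ge(1-o(1))\,\frac{n^{1/2}}{\bar q^{3/2}}\cdot\frac{\bar Z_S}{\bar Z}\cdot\Big(\frac{\bar C}n\Big)^{1/2}\cdot\frac{\bar t\,\bar q^2}{\bar Z_S}\,e^{-t\eta^2}=(1-o(1))\Big(\frac{\bar q}{\bar C}\Big)^{1/2}e^{-t\eta^2}.$$

Pass to a subsequence on which $\bar\Omega/\bar C\to\nu$. By Lyapunov's theorem, $\sum\omega_j/\sqrt{\bar C}$ tends in law to a centered normal variable $N$ of variance $\nu$, possibly zero. The last identity in (11) gives $\bar q/\bar C\to1+2\nu$. Since $Ee^{-N^2}=(1+2\nu)^{-1/2}$, Fatou's lemma proves (12). ∎

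## IV. The number of pairs, and the limit of large p

This section concerns the complex case. An equation of (1) is *extremal* if its optimal residual has modulus $\varepsilon$.

**Lemma 6.** *Almost surely, for all large $p$, the equations in the optimal basis of (2) are exactly the extremal equations of (1).*

**Proof.** Call $y$ a multiplier for (1) if $\sum|y_j|=1$, $y\perp L$, $y$ vanishes off the extremal equations, and each $y_j$ is a nonnegative multiple of the $j$th residual. Almost surely any $n$ columns of $A$ are independent. A multiplier then has more than $n$ nonzero components, and it determines the solution. So the solution is unique, and the same holds with any one equation deleted.

If a multiplier vanished at an extremal equation $j$, the solution $(z,\varepsilon)$ of the problem without that equation would satisfy $|zA_j-f_j|=\varepsilon$. This has probability zero, since that solution is independent of $f_j$.

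As $p\to\infty$, the solutions of (2) converge to the solution of (1). The nonextremal equations therefore leave the basis. Every limit point of the normalized vectors $y$ of Lemma 1 is a multiplier, so every extremal equation eventually stays in the basis. ∎

For $p=\infty$ we accordingly define $s$ as $2n+1$ minus the number of extremal equations. As $p\to\infty$, the scores $(X,Y)$ converge in law to $(|\zeta|,U|\zeta|)$, with $U$ independent and uniform on $(0,1)$. For these limiting scores,
$$\pi_1=\sqrt\pi\,\lambda\operatorname{erfc}\lambda,\qquad \pi_2=e^{-\lambda^2}-\pi_1.\tag{13}$$
Ties have probability zero, and Theorem 2 is uniform in $p$. Its conclusion for the law of $s$ therefore holds also at $p=\infty$.

**Theorem 3.** *Fix $p$ with $4\le p\le\infty$, and let $n\to\infty$.*

*(i) Suppose $m/n\to\alpha\in(1,\infty)$. Define $\lambda_n$ by $mG(\lambda_n)=2n+1$, and $\lambda$ by $\alpha G(\lambda)=2$. Put $\chi=\pi_2'(\lambda)/G'(\lambda)$. Then $(s-m\pi_2(\lambda_n))/\sqrt m$ tends in law to a centered normal variable with the variance of*
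$$(1-\chi)\mathbf 1_{Y>\lambda}-\chi\mathbf 1_{X>\lambda}.$$
*In particular, $s/n\to\alpha\pi_2(\lambda)$ in probability.*

*(ii) Suppose $m/n\to\infty$. For finite $p$ put $g=\tan^2(\pi/p)$ and*
$$\Lambda=\frac{\sin(2\pi/p)}{\sqrt\pi}\Big(\frac{4\sqrt\pi}p\Big)^g\,n\Big(\frac nm\Big)^g\Big(\log\frac mn\Big)^{(g-1)/2}.$$
*For $p=\infty$ put $\Lambda=n/\log(m/n)$. If $\Lambda$ has a finite limit, then $s$ tends in law to a Poisson variable with that mean. If $\Lambda\to\infty$, then $s/\Lambda\to1$ in probability.*

**Proof.** By Theorem 2 we may use the Sorting Rule. Let $M(x)$ count all scores above $x$, and let $M_2(x)$ count the $Y$ scores above $x$. Then $M(\lambda^*)=2n$ and $|s-M_2(\lambda^*)|\le1$.

In (i), $G'$ is continuous and negative, so $\lambda^*-\lambda_n=O(n^{-1/2})$ in probability. By asymptotic equicontinuity of empirical distribution functions, the increments of $M$ and $M_2$ from $\lambda_n$ to $\lambda^*$ are $mG'(\lambda)(\lambda^*-\lambda_n)$ and $m\pi_2'(\lambda)(\lambda^*-\lambda_n)$, up to $o(\sqrt n)$. Hence
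$$s=M_2(\lambda_n)-\chi\big(M(\lambda_n)-2n-1\big)+o(\sqrt n),$$
and the central limit theorem applies.

In (ii), the proof of Lemma 4 places $s$, with probability tending to $1$, between the binomial variables $M_2(\lambda^+)$ and $M_2(\lambda^-)$. It suffices to show that both means are asymptotic to $\Lambda$. As $\lambda\to\infty$ with $p$ finite, integration over the strips and sectors gives
$$\pi_1\sim\frac{p\,e^{-\lambda^2}}{2\sqrt\pi\,\lambda},\qquad \pi_2\sim\frac{p\sin(2\pi/p)}{4\pi\lambda^2}\,e^{-(1+g)\lambda^2}.$$
For $p=\infty$, (13) gives $\pi_1\sim e^{-\lambda^2}$ and $\pi_2\sim e^{-\lambda^2}/(2\lambda^2)$. At $\lambda=\lambda^\pm$ we have $m\pi_1\sim2n$ and $\lambda^2\sim\log(m/n)$. Eliminating $e^{-\lambda^2}$ gives $m\pi_2\sim\Lambda$. ∎

Take $m=n^\beta$ with $\beta>1$ and $p$ finite. The power of $n$ in $\Lambda$ changes sign at $\beta=1+1/g=\csc^2(\pi/p)$. Below this value the number of pairs tends to infinity, and above it the probability of any pair tends to zero. For $p=\infty$ and $m=e^{cn}$, the probability of $2n+1$ extremal equations tends to $e^{-1/c}$.

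The last result confirms Streit's remark by a bound valid at every size.

**Theorem 4.** *For all $m>n\ge1$, the probability that (1) has $2n+1$ extremal equations is at most*
$$2\exp\Big(-\frac n{9+3\log(m/n)}\Big).$$

**Proof.** We may assume $m\ge2n+1$. For a face with $s=0$ we have $\gamma=1$, $\kappa=1/(n+1)$ and $B_0=n+t|\mu_1|^2$. By (6),
$$\kappa\Psi=n+t(|\mu_1|^2+|\mu_2|^2)+\frac{2t^2|\mu_1\wedge\mu_2|^2}{2n-1}\le B_0\Big(1+\frac{2t|\mu_2|^2}{2n-1}\Big).$$
Now $t|\mu_2|^2\le\rho^2|v|^2\le(2n+1)\varepsilon^2\tan^2(\pi/p)$, so (7) gives $R\le1+6\varepsilon^2\tan^2(\pi/p)$. In the real case $\varepsilon\le\max|f_j|$. Let $p\to\infty$ and use Theorem 1 and Lemma 6. The required probability is then at most the probability that the limiting Sorting Rule produces no pair.

Let $x$ be the $(2n+1)$st largest of the $|\zeta_j|$. There is no pair exactly when $U_j|\zeta_j|<x$ for each of the $2n$ larger moduli. Given $x$, these events are independent. Each has probability
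$$E(1+\mathcal E/x^2)^{-1/2}\le1-\frac1{2e(1+x^2)},$$
where $\mathcal E$ is exponential with mean $1$; the inequality uses only the event $\mathcal E\ge1$. A union bound over sets of $2n+1$ indices shows that $x^2>2+\log(m/n)$ has probability at most $e^{-2n-1}$. The two estimates together give the bound. ∎

## V. Examples

Example 1 checks Theorem 1 independently. Take one real unknown and two equations, and let $p\to\infty$. The Sorting Rule gives a pair with probability
$$2\Pr(U|\zeta_1|>|\zeta_2|)=2\int_0^1\frac{x^2\,dx}{1+x^2}=2-\frac\pi2 .$$

In problem (1), a pair corresponds to the minimizer of one residual being optimal for both. Let $z$ minimize the first residual. The squared minimum is that of a real normal variable of variance $\frac12$, independent of $z$. The squared second residual is $(1+z^2)\mathcal E$, and $1/(1+z^2)$ has the law of $1-U^2$. The first residual is thus the larger with probability
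$$1-\int_0^1(2-x^2)^{-1/2}dx=1-\frac\pi4,$$
and twice this agrees with the rule.

Example 2 evaluates Theorem 3(i) for $p=\infty$ by means of (13). Table 1 shows how slowly the proportion of pairs decreases. For $p=4$ we have $G=2\operatorname{erfc}\lambda$ and $\pi_2=\operatorname{erfc}^2\lambda$, so the limit of $s/n$ is simply $1/\alpha$.

| $\lambda$ | 0.5 | 1 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|
| $\alpha=\lim m/n$ | 1.77 | 4.38 | 16.6 | 99.8 | $1.55\times10^4$ |
| $\lim s/n$ | .625 | .390 | .253 | .173 | .092 |

Table 1. Limiting number of pairs per complex unknown for $p=\infty$.

Example 3 concerns the values $p=4,8,16,32$ with which Streit's doubling algorithm begins. The threshold exponents $\csc^2(\pi/p)$ are $2$, $6.83$, $26.3$ and $104.1$. For large $n$, a Gaussian system with $n^3$ equations has, with probability near one, no pairs at $p=4$ and many at $p=8$.

## VI. Concluding remarks

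The geometric fact behind Theorem 1 is that the point of each face nearest the origin lies inside both the face and its normal cone. Polytopes with this property are called perfectly centered [11]. Section II therefore applies unchanged if each equation has its own regular polygon and its own positive weight multiplying $\varepsilon$. The scores are then divided by the weights.

For complex unknowns the Sorting Rule is proved only asymptotically, without a rate, and the range $m/n\to1$ is not covered. We have not treated the side constraints of [1] or non-Gaussian data. Structured data can behave very differently: for large $p$, the function approximation problem in Example 3 of [1] has $n$ pairs, the greatest possible number.
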